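# Patrolling a Line with Unequal Attack Times Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the graph patrol problem of Lin, Atkinson, Chung, and Glazebrook on a line, where a single patroller can only step left, step right, or wait. We ask whether this geometry makes the problem easy. If all nodes share one deterministic attack time, it does: an oscillation between two nodes is optimal against any random attacker, and a mixture of oscillations is optimal against a strategic attacker. If attack times vary by node, the random-attacker problem is PSPACE-complete, even when attack times and weights are deterministic, polynomially bounded integers. Every optimal patrol pattern on $n$ nodes may then have length $2^{n^{\Omega(1)}}$, and the value of the strategic game is PSPACE-hard under Turing reductions. For arbitrary bounded attack times, given in tabular form, we obtain an efficient polynomial-time approximation scheme for the expected cost avoided against a random attacker. A fully polynomial scheme is impossible unless P = NP.

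*Subject classifications:* search/surveillance; computational complexity; games.

## 1. Introduction

Many patrol areas are one-dimensional. An aircraft follows a border, a boat follows a river, and an inspector follows a pipeline. In such an area the patroller has no routes to choose between, and decides only where to turn around and how long to wait. It is natural to expect that the best patrol is easy to describe and to compute.

Earlier work supports this expectation. Alpern et al. (2011) introduced patrolling games with identical nodes and a common deterministic attack time. Papadaki et al. (2016) solved that game on every line for long time horizons, and Alpern et al. (2019) solved a periodic version for attacks lasting two periods. Coene et al. (2011) allowed each node its own revisit deadline and a profit that is earned only if the deadline is never missed. They showed that a single server on a line can maximize profit in polynomial time. Mellor et al. (2026) analyzed back-and-forth sweeps in a related model with continuous search times.

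Lin et al. (2013) gave each node its own cost and attack time distribution, and charged the patroller for each attack that goes undetected. They solved line graphs with up to 14 nodes through a linear program of exponential size, and used these graphs as a main test of their index heuristics. In this paper, we ask whether the line really requires such an effort, or whether it has a structure that the linear program overlooks.

The answer depends on the attack times. With a common deterministic attack time, oscillations are optimal for arbitrary costs and attack probabilities. With unequal attack times, the random-attacker problem on a line is PSPACE-complete, and hence as hard as on an arbitrary graph. We also determine how well the expected cost avoided can be approximated.

The closest hardness results concern perfect patrols, which miss no attack. Ho and Ouaknine (2015) proved that deciding the existence of a perfect patrol is PSPACE-complete under general travel times, and that perfect patrols can require exponential periods. Fotakis et al. (2026) proved PSPACE-completeness of pinwheel scheduling, which is the same question on a complete graph with deadlines written in binary. Both build on Orlin (1981), and we borrow their idea of using deadlines to carry information from one round of a patrol to the next. On a line, however, the existence of a perfect patrol is trivial to decide, so hardness must come from the choice of which attacks to miss. The closest approximation result is the scheme of Kleinberg and Immorlica (2018) for recharging bandits, which correspond to complete graphs. We know of no earlier hardness result or approximation scheme for one patroller on a line in the model of Lin et al.

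Section 2 describes the model. Section 3 treats random attackers, §4 treats strategic attackers, and §5 lists open questions. The longer proofs are in the appendix.

## 2. A Patrol Model

We use the model of Lin et al. (2013). The nodes $1,\dots,n$ lie on a line. In each period the patroller stays where he is or moves to a neighbor, and then detects every attack in progress at his node. An attack at node $i$ lasts a random time $X_i\le B$, where $B$ is a positive integer, and costs $c_i\ge 0$ if it is not detected.

A *patrol pattern* $\xi$ of length $T$ is a closed walk of $T$ periods that is repeated forever. The *gaps* of node $i$ are the times between consecutive visits to $i$, taken over one repetition. Write $r_i(g)=E[\min(g,X_i)]$. An attack that starts at node $i$ at a uniformly random time evades detection with probability

$$e_i(\xi)=1-\frac1T\sum_{\text{gaps } g\text{ of } i} r_i(g).$$

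A node that is never visited has no gaps, so $e_i(\xi)=1$.

A *random attacker* picks node $i$ with a known probability $p_i$. Call $w_i=c_ip_i$ the *weight* of node $i$. The cost and the reward (the cost avoided) of a pattern are

$$C(\xi)=\sum_i w_ie_i(\xi),\qquad R(\xi)=\sum_i w_i-C(\xi),$$

and their optimal values are $C^{\rm OPT}$ and $R^{\rm OPT}$. Weights may be zero. Rescaling them does not change the problem, so we do not normalize them. A *strategic attacker* picks the node that is worst for the patroller, who may use a mixture $\mu$ of patterns. The value of this game is

$$v^*=\min_\mu\max_i\; c_i\,E_{\xi\sim\mu}[e_i(\xi)].$$

Take as the state the time since the last visit to each node, capped at $B+1$. A pattern is a closed walk in the resulting state graph, and its losses add up along the walk. Hence every vector $(e_i(\xi))_i$ is a convex combination of the vectors of simple cycles, which have length at most $(B+1)^n$. In particular, all the optima above are attained.

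For computational statements, the attack times are given by the table of rational numbers $r_i(g)$, $g=1,\dots,B$. The input size is therefore at least $nB$.

## 3. Patrol Against Random Attackers

### 3.1. Optimality of Oscillations in a Special Case

For $a<b$, the *oscillation* on $[a,b]$ walks straight from $a$ to $b$ and back. The oscillation on $[a,a]$ stays at $a$.

Let $a$ and $b$ be the extreme nodes of positive weight. Any pattern that visits both has a gap of at least $2\max(i-a,b-i)$ at each $i\in[a,b]$. Therefore $C^{\rm OPT}=0$ if and only if the oscillation on $[a,b]$ has cost zero. With equal attack times, oscillations remain optimal when some loss is unavoidable.

**Theorem 1.** *If $X_i=d$ for all $i$, where $d\ge1$ is a constant, then for any weights some oscillation is optimal.*

The proof is in §A.1. It removes the shortest detour from a pattern and shows that some oscillation makes at least as good use of the time saved. This removal step is familiar from rainflow counting in fatigue analysis.

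### 3.2. Complexity of the Optimal Policy

To see why unequal attack times are different, consider the nodes on one side of the patroller. A trip to that side erases the history of the nearer nodes and leaves the history of the farther nodes intact. Each side thus stores information as a stack does, and it is classical that two stacks can simulate the tape of a Turing machine. The difficulty is to make a cost-minimizing patroller operate the stacks, although nothing in the graph restricts where he turns.

**Theorem 2.** *On line graphs, deciding whether $C^{\rm OPT}$ is at most a given rational number is PSPACE-complete. Moreover, the following hold for instances in which all attack times are deterministic, and all attack times and weights are integers at most $n^2$.*

*(a) The decision problem is PSPACE-hard.*

*(b) Unless P = NP, neither $C^{\rm OPT}$ nor $R^{\rm OPT}$ has a fully polynomial-time approximation scheme.*

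*(c) For some constant $\beta>0$ and infinitely many $n$, there is an instance in which every optimal pattern has length at least $2^{n^\beta}$.*

The proof, in §A.2, uses three groups of nodes. The first group pays the patroller to make straight round trips from the center to prescribed turning points, so that a good pattern is a word over an alphabet of trips. The second group consists of two nodes. Their gaps impose overlapping equations on consecutive trips, which force the word to describe a walk in a prescribed directed graph. The third group holds the stacks.

The hardness passes to the other sparse graph types tested by Lin et al. (2013).

**Corollary 1.** *The decision problem is PSPACE-complete on trees, on circle graphs, and on hexagon grids.*

*Proof.* The proof of membership in §A.2 applies to any graph. Each class contains a graph of size polynomial in $n$ with a shortest path $v_1,\dots,v_n$. Place a line instance on this path and give the other nodes weight zero. Map each node $v$ to $v_j$, where $j=\min(n,1+\operatorname{dist}(v_1,v))$. This map fixes the path and sends neighbors to equal or neighboring nodes. It turns any pattern into a pattern on the path without removing any visit to the path. The two instances therefore have the same optimal cost. □

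### 3.3. An Approximation Scheme

The patrols in Theorem 2 depend on exact timing. If a small loss is acceptable, attacks of very different durations can be handled at different levels of a recursion. A stretch of patrol then affects the higher levels only through its first, last, leftmost, and rightmost nodes.

**Theorem 3.** *There is a function $f$ with the following property. On a line with arbitrary bounded attack time distributions, and for any $\varepsilon\in(0,1)$, one can compute a pattern $\xi$ of length at most $f(\varepsilon)B$ such that*

$$R(\xi)\ge(1-\varepsilon)R^{\rm OPT}.$$

*The running time is $f(\varepsilon)$ times a polynomial in the input size whose degree does not depend on $\varepsilon$.*

The proof is in §A.3. When all $c_i=1$, the guarantee is relative for the detection probability and additive for the evasion probability. Our function $f$ grows far too quickly for practical use. By Theorem 2(b), it cannot be made polynomial in $1/\varepsilon$ unless P = NP.

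## 4. Patrol Against Strategic Attackers

A random attacker is a mixed strategy of the strategic attacker, so §3 concerns the patroller's best responses. Each of its three theorems has a counterpart for the game.

**Theorem 4.** *Consider a strategic attacker on a line.*

*(a) If all nodes have the same deterministic attack time $d\ge1$, then for any costs some mixture of oscillations is optimal. The game thus reduces to an $n\times n(n+1)/2$ matrix game.*

*(b) With node-dependent deterministic attack times and rational costs written in binary, computing $v^*$ is PSPACE-hard under polynomial-time Turing reductions.*

*(c) With arbitrary bounded attack times, a mixture that guarantees $v^*+\varepsilon\max_i c_i$ can be computed within a time bound of the form in Theorem 3.*

The proof is in §A.4.

## 5. Conclusions

A line makes patrolling simple when all attacks take the same fixed time, or when every attack can be caught. In general it does not, since an optimal patrol on a line can be made to carry out any polynomial-space computation. Near-optimal patrols are much simpler: patterns of length proportional to $B$ achieve any fixed fraction, less than one, of the optimal reward.

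Three questions remain. First, we do not know whether the evasion probability on a line can be approximated in polynomial time within a factor of $1+\varepsilon$ for each fixed $\varepsilon$. Second, our hard instances use many distinct attack times, and the problem may be polynomial when there are boundedly many. Third, the proof of Theorem 3 does not extend directly to trees, where a stretch of patrol can cover exponentially many different sets of nodes.

## Appendix. Proofs

### A.1. Proof of Theorem 1

Let $\rho[a,b]$ be the reward of the oscillation on $[a,b]$, and let $\rho^*$ be the largest such reward. Write $w(Y)=\sum_{y\in Y}w_y$. We show by induction on $T$ that every pattern $\xi$ of length $T$ has $TR(\xi)\le T\rho^*$. This is immediate for oscillations, which include all patterns with $T=1$.

Suppose $\xi$ is not an oscillation. If it waits at some node $a$, delete one waiting period, and put $b=a$ and $\delta=1$. Otherwise $\xi$ consists of at least four straight legs. By symmetry, assume a shortest leg runs leftward from $b$ to $a$. Both neighboring legs cover $[a,b]$, so $\xi$ contains the passage $a\to b\to a\to b$. Replace it by $a\to b$, and put $\delta=2(b-a)$. In both cases we obtain a pattern $\xi'$ of length $T-\delta$.

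The nodes of $[a,b]$ lose exactly the gaps that they have in one repetition of the oscillation on $[a,b]$. These gaps are worth $\delta\rho[a,b]$. At a visited node $y\notin[a,b]$, the gap containing the modified passage shrinks from $g_y+\delta$ to some $g_y$. This loses at most $\delta w_y$, and loses nothing if $g_y\ge d$. Let $Y$ be the set of these nodes with $g_y<d$. Then

$$TR(\xi)\le(T-\delta)R(\xi')+\delta\bigl(\rho[a,b]+w(Y)\bigr).$$

It remains to show that $\rho[a,b]+w(Y)\le\rho^*$, which is clear if $Y$ is empty.

Otherwise, let $[a',b']$ be the smallest interval containing $[a,b]\cup Y$. If exactly one of $a',b'$ lies in $Y$, its gap contains a visit to the other. If both lie in $Y$, their gaps overlap in time, so the gap that starts first contains a visit to the other node. In either case, some $y\in Y$ has $2(b'-a')\le g_y<d$. The oscillation on $[a',b']$ therefore detects every attack in that interval, and

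$$\rho[a,b]+w(Y)\le w([a',b'])=\rho[a',b']\le\rho^*.\qquad\square$$

### A.2. Proof of Theorem 2

#### A.2.1. Two Stacks of Deadlines

A *deadline system* is a finite directed multigraph $G$ in which each arc has a *side* $\sigma\in\{+,-\}$ and a *level* in $\{0,\dots,J\}$. Put $D_j=8j-2$. A finite or two-way infinite walk is *timely* if, for every $\sigma$ and every $j\in\{1,\dots,J\}$, any $D_j$ consecutive arcs include an arc of side $\sigma$ and level at least $j$.

**Lemma 1.** *Fix a nondeterministic one-tape Turing machine. Given an input, a space bound $m$ at least the input length, and an integer $\kappa\ge1$, one can construct in time polynomial in $m+\kappa$ a deadline system with $J\ge m+\kappa$ such that:*

*(a) If the machine accepts within $m$ cells and $2^\kappa-1$ steps, there is a periodic timely walk.*

*(b) Otherwise, every timely walk has fewer than $\Gamma=8J(2^{\kappa+1}+1)$ arcs.*

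*(c) Every periodic timely walk has period at least $2^\kappa$.*

*Proof.* Let each accepting configuration be its own successor. A *record* $(\omega,t)$ consists of a configuration on $m$ cells and a counter $t\in\{0,\dots,2^\kappa-1\}$. If $t<2^\kappa-1$ and $\omega'$ is a successor of $\omega$, write $(\omega,t)\to(\omega',t+1)$. If $\omega$ is accepting, write $(\omega,2^\kappa-1)\to(\omega_0,0)$, where $\omega_0$ is the initial configuration.

Write each record in binary, cell by cell, with the machine's state stored at the head position and the counter at the end. Then replace each 0 by 01 and each 1 by 10. All these codes have the same length $J$ and exactly $J/2$ ones.

A nondeterministic automaton can check the relation $\to$ in one parallel scan of two codes, remembering only its position and a bounded amount of other information. We can therefore build a layered graph with one source, one sink, and $J$ layers of transitions, each labeled by a pair of bits $(a,b)$, whose source-to-sink paths spell exactly the related pairs of codes. Call such a path a *computing pass*. It *reads* $a_1\cdots a_J$ and *writes* $b_1\cdots b_J$. Build a second layered graph whose paths, the *copying passes*, read any $J$-bit word and write the same word. Identify the sink of each graph with the source of the other.

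Computing passes read on side $+$ and write on side $-$. Copying passes do the opposite. To obtain $G$, replace each transition labeled $(a,b)$ in layer $i$ by a path of four arcs:

- Arcs 1 and 2 have the writing side, and arc $1+b$ has level $J+1-i$.
- Arcs 3 and 4 have the reading side, and arc $3+a$ has level $i$.
- The other two arcs have level 0.

Fix $\sigma$ and $j$. Consider a pass that writes $b_1\cdots b_J$ on side $\sigma$, followed by a pass that reads $a_1\cdots a_J$ on that side, and number their arcs $1,\dots,8J$. Among the arcs of side $\sigma$ and level at least $j$, the last one in the first pass has number $4(J-j)+1+b_{J+1-j}$. The first one in the second pass has number $4J+4j-1+a_j$. Their distance is

$$D_j+a_j-b_{J+1-j}.$$

All other distances between consecutive arcs of this kind, including the distance into the following pass, are at most $5<D_j$. Thus timeliness forces $a_j\le b_{J+1-j}$ for consecutive complete passes, and these inequalities suffice for a two-way infinite walk.

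Call a computing pass together with the next copying pass a *round*. Applying the inequalities twice shows that, in a timely walk, the code read by a computing pass is bitwise at most the code written by the previous computing pass. Both codes have $J/2$ ones, so they are equal. Consecutive complete rounds therefore follow the relation $\to$. Conversely, any cycle of $\to$ gives a periodic timely walk, in which each copying pass carries the reversal of the code just written. This proves (a).

Each round advances the counter by one modulo $2^\kappa$, which proves (c). A walk of $\Gamma$ arcs contains $2^{\kappa+1}$ consecutive complete rounds. If it is timely, one of the first $2^\kappa$ rounds writes $(\omega_0,0)$, and the next $2^\kappa$ rounds exhibit an accepting computation of $2^\kappa-1$ steps. This proves (b). □

#### A.2.2. The Patrol Instance

Given a deadline system $G$, form a directed graph $H$ by replacing each arc with a path of four *edges* through three new vertices. Give these edges the sides $+,-,+,-$, in that order. At each vertex of $H$, all entering edges have one side and all leaving edges have the other. No two edges have the same unordered pair of endpoints.

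If the arc has level $\ell$, give the five vertices of its path the *heights*

$$h=(0,\ell,-\ell,0,0)\ \text{ if its side is }+,\qquad h=(0,0,\ell,-\ell,0)\ \text{ if its side is }-.$$

The *level* of an edge $uv$ is $h(u)+h(v)\in[-J,J]$. An arc of level $\ell>0$ yields exactly one edge of positive level. That edge has the side and level of the arc, and its position on the path depends only on the side. An arc of level 0 yields no edge of positive level.

Number the vertices of $H$ as $1,\dots,\nu$ and put $\gamma(v)=v+2\nu v^2$. This is a standard Sidon sequence: the sum $\gamma(u)+\gamma(v)$ determines $u+v$ and $u^2+v^2$, and hence the unordered pair $\{u,v\}$. Define

$$Q=2\gamma(\nu)+1,\quad K=Q(J+1),\quad A=6K,\quad N=8K,\quad Z=17K,\quad U=5N^2,\quad \lambda=8NU.$$

A *letter* is a pair $(\sigma,z)$, consisting of a side and an *offset* $z\in\{0,\dots,N\}$. It is *$\sigma$-high* if its side is $\sigma$ and $z\ge A$, and it is *low* if $z<A$. The *legal* letters are the following:

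- For each vertex $v$, the letter of side $+$ and offset $5K-Qh(v)-\gamma(v)$.
- For each edge $uv$, the letter with the side of that edge and offset $7K+Q(h(u)+h(v))+\gamma(u)+\gamma(v)$.

Vertex offsets lie in $(4K,6K)$, edge offsets lie in $(6K,8K)$, and none is a multiple of $Q$. Reducing modulo $Q$ shows that distinct vertices and edges have distinct offsets. It also gives the following property.

**(P)** The offsets of an edge and two vertices sum to $Z$ if and only if the two vertices are the endpoints of the edge.

The line has nodes $-(U+N),\dots,U+N$. The nodes of positive weight are listed below, and their positions are distinct. All other nodes have weight 0 and attack time 1.

| Node | Position | Weight | Attack time |
|---|---|---|---|
| base | $0$ | $\lambda-1$ | $1$ |
| gates | $\pm U$ | $\lambda-4N$ | $2U$ |
| prize for each legal $(\sigma,z)$ | $\sigma(U+z)$ | $1$ | $d_\sigma(z)$ |
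| anchors | $\pm(U+A)$ | $1$ | $2(U+A)+6U+2Z$ |
| clock $(\sigma,j)$, $1\le j\le J$ | $\sigma(U+7K+Qj)$ | $1$ | $16D_j(U+N)$ |

To specify $d_\sigma(z)$, define the *charge* of a letter by $\chi(z)=-2z$ for $z<A$ and $\chi(z)=Z-z$ for $z\ge A$. Put

$$\pi_\sigma(z)=1+8Nz-\chi(z)-\sum_{z'\le z,\ (\sigma,z')\text{ legal}}\bigl(d_\sigma(z')+2(z-z')\bigr).\tag{1}$$

Choose the numbers $d_\sigma(z)$ in increasing order of $z$, so that $\pi_\sigma(z)=0$ for every legal letter.

We have $\pi_\sigma(0)=1$ and $-2\le\chi(z)-\chi(z-1)\le3N$, and each side has at most $N$ legal letters. Hence, apart from the new term $-d_\sigma(z)$ at a legal letter, each increment $\pi_\sigma(z)-\pi_\sigma(z-1)$ lies in $[3N,9N]$. Induction on $z$ gives

$$\pi_\sigma(z)\ge1\ \text{ for illegal letters},\qquad 3N\le d_\sigma(z)\le1+9N^2\le2U\ \text{ for legal letters}.\tag{2}$$

The instance has $n=2(U+N)+1$ nodes and can be built in time polynomial in $J$ and the size of $G$. All its weights and attack times are integers at most $n^2$. Call the base, the gates, and the prizes the *paying nodes*, and let $C_0$ be their total weight minus $\lambda$.

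#### A.2.3. Lower Bound

Fix a pattern $\xi$ of length $T$. Its visits to the base cut it into *excursions*, where a wait at the base is an excursion of length 1. An excursion whose farthest node is $\sigma(U+z)$, with $z\ge0$, receives the letter $(\sigma,z)$. An excursion that reaches no gate receives no letter, and a pattern that avoids the base has no letters. The letters form a periodic word. Define the *slack* by

$$s=T-\sum 2(U+z)\ge0,$$

where the sum is over the letters in one repetition.

A *$\sigma$-block* consists of a $\sigma$-high letter and all letters after it and before the next $\sigma$-high letter. The block is *good* if exactly three letters follow its first letter and their offsets sum to $Z$. We *mark* a letter if any of the following holds:

1. It is illegal.
2. For some $\sigma$, it lies in no good $\sigma$-block.
3. For some $\sigma$ and $j$, it is the first of $8D_j$ consecutive letters whose excursions all miss clock $(\sigma,j)$.

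Let $M$ be the number of marked letters in one repetition.

**Lemma 2.** *Every pattern satisfies $T(C(\xi)-C_0)\ge s+M/4$. If $s=M=0$, then $C(\xi)=C_0$.*

*Proof.* A gap $g$ at a paying node of weight $w$ and attack time $d$ *earns* $w\min(g,d)$. The *loss* at an anchor or clock with attack time $d$ is the sum of $(g-d)^+$ over its gaps, or $T$ if it is never visited. By the definition of $C_0$,

$$T(C(\xi)-C_0)=\lambda T-\text{earnings}+\text{anchor losses}+\text{clock losses}.\tag{3}$$

A pattern that avoids the base stays on one side and earns at most $(\lambda-4N+N)T$. In that case (3) is at least $T=s$, as required. Assume from now on that $\xi$ visits the base.

*Paying nodes.* Assign each gap to the excursion in which it ends. An excursion of length $\tau$ with no letter earns $\lambda-1$, and $\lambda\tau-(\lambda-1)\ge\tau$.

Now take an excursion with letter $(\sigma,z)$ and length $\tau=2(U+z)+t$. Consider a gate or prize that it reaches, with position $y$, weight $w$, and attack time $d$. The first and last visits to $y$ in the excursion are at most $\tau-2|y|$ apart, so the excursion earns at most $w(d+\tau-2|y|)$ there. If $t=0$, this bound is exact. Indeed, the gap ending at the first visit is at least $2U\ge d$, and a gap inside the excursion is at most $2N\le d$, by (2).

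The base earns $\lambda-1$, the gate earns at most $(\lambda-4N)\tau$, and at most $N$ prizes are reached. Using $\lambda=8NU$ and (1), we obtain

$$\lambda\tau-\text{earnings of the excursion}\ \ge\ \chi(z)+\pi_\sigma(z)+t,$$

with equality if $t=0$. Summing over all excursions gives

$$\lambda T-\text{earnings}\ \ge\ s+\sum\chi(z)+\sum\pi_\sigma(z),\tag{4}$$

with equality if $s=0$. By (2), the last sum is at least the number of illegal letters.

*Anchors.* Write $\chi=\chi_++\chi_-$, where $\chi_\sigma$ equals $Z$ on $\sigma$-high letters and $-z$ on all other letters. Consider a $\sigma$-block in which $k$ letters, of total offset $S$, follow the first letter. The corresponding gap at the anchor on side $\sigma$ is at least $2(U+A)+2kU+2S$, with equality if $s=0$. The loss in this gap, plus the sum of $\chi_\sigma$ over the block, is therefore at least

$$\phi=2\bigl((k-3)U+S-Z\bigr)^++Z-S.$$

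There are three cases:

- If $k\le2$, then $\phi\ge Z-2N\ge1$.
- If $k=3$, then $\phi=|S-Z|$.
- If $k\ge4$, then $\phi\ge(k-3)U\ge k+1$, because $U\ge Z\ge5$.

Thus $\phi=0$ for a good block, and any other block has at most $4\phi$ letters. If there is no $\sigma$-high letter, the anchor's loss plus $\sum\chi_\sigma$ equals $T-\sum z$, which is at least the number of letters. In all cases, the two anchor losses plus $\sum\chi$ are at least one quarter of the number of letters marked by rule 2.

*Clocks.* Suppose two consecutive letters that reach clock $(\sigma,j)$ are $k$ positions apart. The gap between their excursions is at least $2kU$. If $k>8D_j$, its loss is at least

$$2U(k-8D_j)-16D_jN\ \ge\ k-8D_j,$$

because $16D_jN\le8N^2<2U$. The right side is exactly the number of letters that this gap marks under rule 3. If the clock is never reached, its loss $T$ is at least the number of letters. Combining these estimates with (3) and (4) proves the inequality.

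Finally, let $s=M=0$. Then (4) is an equality, $\sum\pi_\sigma=0$, and $\sum\chi=0$ because all blocks are good. Between excursions, each anchor gap equals the anchor's attack time, and each gap at clock $(\sigma,j)$ is at most $2\cdot8D_j(U+N)$. Inside an excursion, anchor and clock gaps are at most $2N$. All losses vanish, so (3) is zero. □

#### A.2.4. From Words to Walks

**Lemma 3.** *(a) If $G$ has a periodic timely walk, some pattern has $s=M=0$.*

*(b) If the word of a pattern contains $L\ge24$ consecutive unmarked letters, then $G$ has a timely walk of at least $L/8-2$ arcs.*

*(c) If a pattern of length $T$ has $s=M=0$, then $G$ has a periodic timely walk of period at most $T$.*

*Proof.* (a) List the vertices and edges of the corresponding walk in $H$ alternately, and make a straight excursion for each of their letters. Then $s=0$ and all letters are legal. The edges alternate in side, so every block is good by (P).

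A legal letter reaches clock $(\sigma,j)$ exactly when it is an edge of side $\sigma$ and level at least $j$. Each arc of $G$ produces eight letters, and the position of its edge of positive level depends only on its side. By timeliness, consecutive letters that reach the clock are at most $8D_j$ positions apart. Hence $M=0$.

(b) Let $z_i$ be the offset at position $i$ of the unmarked stretch. Every block that meets the stretch is good. Thus the $+$-high letters occupy one residue class of positions modulo 4, and the $-$-high letters occupy another.

Suppose these classes are adjacent. Then for some $i\le4$, positions $i$ and $i+1$ hold high letters of opposite sides. Their blocks give

$$z_{i+1}+z_{i+2}+z_{i+3}=Z=z_{i+2}+z_{i+3}+z_{i+4}.$$

So positions $i+1$ and $i+4$ hold legal high letters with equal offsets and opposite sides, which is impossible.

Therefore vertex letters and edge letters alternate. Each edge letter is the middle one of the last three letters in a good block of the opposite side. By (P), an edge letter in the interior of the stretch stands between its two endpoints. Consecutive edges have opposite sides, so one of them enters their common vertex and the other leaves it. After we discard at most one letter at each end, the stretch or its reversal thus lists a directed walk in $H$.

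Discarding at most seven more letters at each end leaves a walk in $G$ of at least $L/8-2$ arcs. Any $D_j$ consecutive arcs correspond to $8D_j$ consecutive unmarked letters, one of which reaches clock $(\sigma,j)$. Hence the walk is timely.

(c) Apply the argument for (b) to the whole periodic word, which is nonempty and has at most $T$ letters per repetition. □

#### A.2.5. Completing the Proof

For membership in PSPACE, guess a cycle of length at most $(B+1)^n$ in the state graph, one step at a time, and keep its length and total cost. This uses polynomial space, and nondeterministic polynomial space equals PSPACE (Savitch 1970).

For the other claims, build the patrol instance from the system in Lemma 1, and put $L=8(\Gamma+2)$. If the machine accepts within the stated bounds, Lemmas 1(a), 2, and 3(a) give $C^{\rm OPT}=C_0$. Otherwise, Lemmas 1(b) and 3(b) show that no word has $L$ consecutive unmarked letters. Every pattern then has at most $LM$ letters per repetition, so

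$$T\le s+4ULM\le16UL\,(s+M/4).$$

By Lemma 2,

$$C^{\rm OPT}=C_0\ \text{ if the machine accepts},\qquad C^{\rm OPT}\ge C_0+\frac1{16UL}\ \text{ otherwise}.\tag{5}$$

For (a), take a polynomial-space machine for a PSPACE-complete language. Choose $\kappa$, polynomial in the input length, so that $2^\kappa$ exceeds the number of configurations.

For (b), take a nondeterministic polynomial-time machine for satisfiability. Let $m$ bound its running time and input length, and put $\kappa=\lceil\log_2(m+1)\rceil$. The difference in (5) is now inverse polynomial, while $C^{\rm OPT}$ and $R^{\rm OPT}$ are at most $n^3$. A fully polynomial scheme for either value would decide satisfiability in polynomial time.

For (c), take a machine that accepts immediately, and let $\kappa$ grow. Then $n$ is polynomial in $\kappa$. By (5) and Lemma 2, every optimal pattern has $s=M=0$. Lemmas 3(c) and 1(c) give $T\ge2^\kappa$. □

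### A.3. Proof of Theorem 3

*Windows.* For $d=1,\dots,B$, put

$$a_{id}=w_i\bigl(2r_i(d)-r_i(d-1)-r_i(d+1)\bigr).$$

The function $r_i$ is concave, vanishes at 0, and is constant from $B$ on. Hence $a_{id}\ge0$ and $w_ir_i(g)=\sum_d a_{id}\min(g,d)$ for all integers $g\ge0$. Consequently,

$$R(\xi)=\sum_{i,d}a_{id}\,u_{id}(\xi),\qquad\text{where}\quad u_{id}(\xi)=\frac1T\sum_{\text{gaps } g\text{ of }i}\min(g,d).\tag{6}$$

Here $u_{id}$ is the fraction of windows of $d$ consecutive periods that contain a visit to $i$. For $d'\le d$, we have $u_{id'}\ge(d'/d)u_{id}$.

*Scales.* We use the shifting idea of Hochbaum and Maass (1985). Let $k=\lceil5/\varepsilon\rceil$, and try each $\theta\in\{1,\dots,k\}$. Put $T_0=1$ and $T_j=k^{\theta+(j-1)k}$ for $j\ge1$. Let $j^*$ be the first index with $T_{j^*}>kB$, and write $T_*=T_{j^*}\le k^{k+1}B$. Define the disjoint classes

$$\mathcal D_1=\{d\le B: d<T_1/k\},\qquad \mathcal D_j=\{d\le B: kT_{j-1}\le d<T_j/k\}\quad(2\le j\le j^*).$$

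If $d\le B$ lies in no class, then $\lfloor\log_kd\rfloor$ is congruent to $\theta-1$ or $\theta$ modulo $k$. Each $d$ is therefore omitted for at most two values of $\theta$.

A *$j$-segment* is a sequence of $T_j$ nodes in which consecutive nodes are equal or adjacent. For $j\ge1$, it splits into $q_j=T_j/T_{j-1}\le k^k$ consecutive $(j-1)$-segments, called its *parts*. For $d\in\mathcal D_j$, put $m_d=\lfloor(d+1)/T_{j-1}\rfloor-1$. Then

$$(1-2/k)\,d\le m_dT_{j-1}\le d-T_{j-1}+1,\qquad 1\le m_d<q_j/k.\tag{7}$$

A *$d$-run* consists of $m_d$ consecutive parts of one $j$-segment. The *score* of a 0-segment is zero. The score of a $j$-segment is the total score of its parts, plus

$$T_{j-1}\sum_{d\in\mathcal D_j}\ \sum_{d\text{-runs}}\ \sum_{i\text{ visited by the run}}a_{id}.\tag{8}$$

*A high score gives a good pattern.* Take a $j^*$-segment of score $F$ and follow it by its reversal, which has the same score. The result is a pattern of length $2T_*$. By (7), a $d$-run that starts in period $t$ lies inside each of the $T_{j-1}$ windows of length $d$ that start in periods $t-T_{j-1}+1,\dots,t$. For fixed $d$, different runs give different windows. By (6), the pattern has reward at least $F/T_*$.

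*Some segment has a high score.* Cut a $j^*$-segment out of a repeated optimal pattern $\xi^*$, starting at a uniformly random period. By (7), each $d$-run visits $i$ with probability at least $(1-2/k)u_{id}(\xi^*)$. For $d\in\mathcal D_j$, the number of $d$-runs is

$$\frac{T_*}{T_j}(q_j-m_d+1)\ge\Bigl(1-\frac1k\Bigr)\frac{T_*}{T_{j-1}}.$$

The expected score divided by $T_*$ is thus at least $1-3/k$ times the part of (6) that comes from the values of $d$ not omitted. Averaging over $\theta$ shows that, for some $\theta$, some segment has $F/T_*\ge(1-5/k)R^{\rm OPT}$.

*Maximizing the score.* The *type* of a segment consists of its first, last, leftmost, and rightmost nodes. We compute a highest-scoring $j$-segment of each feasible type, by induction on $j$. Expression (8) depends only on the types of the parts, so each part may be taken to be best of its type.

Let $\ell_t$ and $\rho_t$ be the leftmost and rightmost nodes of part $t$, and put $W_d(y)=\sum_{i\le y}a_{id}$. A run visits an interval, so its innermost sum in (8) is

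$$W_d\bigl(\max_t\rho_t\bigr)-W_d\bigl(\min_t\ell_t-1\bigr),$$

where $t$ ranges over the run. Fix two linear orders on $\{1,\dots,q_j\}$. In each run, replace $\max_t\rho_t$ by the value $\rho_t$ of the run's first part in the first order. Likewise, replace $\min_t\ell_t$ using the second order. Since $W_d$ is nondecreasing, this never raises the score. For any given segment, the orders that sort the $\rho_t$ downward and the $\ell_t$ upward leave the score unchanged. It therefore suffices to maximize the modified score for each of the $(q_j!)^2$ pairs of orders.

For fixed orders, the modified score is a sum of terms that each depend on the type of one part. Maximizing it is a longest-path problem with $q_j$ stages, whose state is the type of the prefix built so far. A part may be appended if its first node equals or neighbors the last node of the prefix. Each stage has at most $n^4$ states and $n^8$ transitions. Since $q_j\le k^k$ and $j^*=O(1+\log B)$, the running time has the stated form. □

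### A.4. Proof of Theorem 4

By the minimax theorem, $v^*$ is the maximum over $(p_i)$ of $C^{\rm OPT}$ with weights $c_ip_i$.

(a) By Theorem 1, restricting the patroller to oscillations changes none of these optimal costs. The restricted matrix game therefore has value $v^*$.

(b) Take an instance from the proof of Theorem 2(a). Let $\mathcal K$ be the set of $y\in[0,2]^n$ for which some mixture has evasion probability at most $y_i$ at every node $i$. This set is compact and convex, and contains $[1,2]^n$. The minimum of $\sum_i w_iy_i$ over $\mathcal K$ is $C^{\rm OPT}$.

A rational point $y\in(0,2]^n$ belongs to $\mathcal K$ exactly when the game with costs $c_i=1/y_i$ has value at most 1. A point outside $(0,2]^n$ is not interior to $\mathcal K$. An oracle for game values thus gives a weak membership oracle for $\mathcal K$.

We use the following result (Grötschel et al. 1988, §4.3). Given a weak membership oracle for a convex body, a ball inside the body, and a ball containing it, one can find the minimum of a rational linear function to additive error $\eta$ in time polynomial in the encoding length and $\log(1/\eta)$. Take $\eta=1/(64UL)$. Then $\log(1/\eta)$ is polynomial, and the result distinguishes the two cases in (5).

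(c) Scale the costs so that $\max_ic_i=1$. For any $(p_i)$, Theorem 3 with accuracy $\varepsilon/2$ gives a pattern of cost at most $v^*+\varepsilon/2$. Let the attacker update $(p_i)$ by multiplicative weights, and answer each distribution with such a pattern. For payoffs in $[0,1]$, after $O(\varepsilon^{-2}\log(n+1))$ rounds the average payoff of any fixed node exceeds the attacker's average payoff by at most $\varepsilon/2$ (Freund and Schapire 1999). The uniform mixture of the patterns used therefore guarantees $v^*+\varepsilon$. □
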